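\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\title{Non-Exponential Forgetting under Unregularized\\ Reinforcement Learning in the Non-Linear Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perceptron trained on a sequence of noisy classification tasks gradually loses its alignment with the earlier ones. Simulations with weight decay have found this loss to be exponential, and similar under supervised and reinforcement learning (SL/RL). We show that the two rules forget in different ways once weight decay is removed. For an error-function policy, the exact policy-gradient flow has a conservation law: weights that receive only Gaussian noise are determined by their initial values and the change in the squared weight norm, whatever is learned in between. We then consider isotropic Gaussian tasks with independent, uniformly random coding directions in dimension $N\ge3$, each trained for a fixed time. Under SL, the mean alignment with an old task decays at least exponentially in the number $k$ of later tasks. Under RL, starting from a sufficiently large weight norm $r_0$, it decays as $\exp(-\Gamma_Nk^{1/3}+O(\log k))$ for the flow equations, with an explicit constant $\Gamma_N$. For online RL at any fixed learning rate it instead follows the power law $(1+k/r_0^3)^{-1/3}$, up to constant factors.
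\end{abstract}

\section*{Introduction}
Human forgetting is slower than exponential and is often fitted by a power law \citep{wixted1991}. Models with bounded synapses usually obtain such curves from hidden synaptic variables with many timescales \citep{fusi2005,benna2016}. An unbounded Hebbian sum also forgets slowly, since each term is merely diluted by later ones, but it makes no use of feedback on performance. It is natural to ask what forgetting curve results from an ordinary performance-driven rule, and whether the kind of feedback matters.

\citet{murray2020} derived the forgetting curve of a perceptron that learns individual patterns with a margin-based rule. \citet{schmid2024} derived flow equations for a perceptron that classifies Gaussian inputs by either logistic regression (SL) or REINFORCE (RL). In their continual-learning simulations, which used strong weight decay, forgetting was exponential, faster for noisier inputs, and insensitive to the choice of rule. Rigorous bounds on forgetting are available for supervised linear classifiers on a finite set of recurring tasks \citep{evron2023,jung2025}.

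A separate line of work finds that RL fine-tuning forgets less than supervised fine-tuning. \citet{shenfeld2025} attribute this to a bias of on-policy learning toward the optimal policy closest in KL divergence to the initial one. \citet{liang2026} compare the two methods on Gaussian classification tasks in a model that separates style from semantics. To our knowledge, the form of the RL forgetting curve over an unending stream of new tasks has not been determined, even for one neuron.

We ask whether the two rules of \citet{schmid2024} still forget alike without weight decay, and we find that they do not. We first show that, for an error-function policy, exact policy gradient obeys a conservation law and is Hebbian in suitable coordinates. We then derive the forgetting curve for random isotropic tasks of fixed duration. SL forgets at least exponentially fast. RL, started from a large enough weight norm, follows a stretched exponential in the flow limit and a power law at every finite learning rate. Both RL curves are established by matching upper and lower bounds in every dimension $N\ge3$.

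\section*{Stochastic-process approach for describing forgetting}
A task is specified by a unit vector $\bmu\in\mathbb R^N$, with $N\ge3$. On each trial a label $y=\pm1$ is drawn uniformly, and the input is $\bx\sim\mathcal N(y\bmu,\sigma^2\mathbb I)$ with $\sigma>0$. Let $h=\bw\cdot\bx$, and let $\Phi$ be the standard normal distribution function. The activation $\phi$ is either the logistic function or the error-function sigmoid $\Phi(\sqrt\kappa\,h)$, $\kappa>0$. The two rules of \citet{schmid2024} are
\begin{equation}\label{eq:rule}
\bw\leftarrow\bw+\eta(\xi\bx-\lambda\bw),\qquad
\xi_{\rm SL}=y\,\phi(-yh),\qquad
\xi_{\rm RL}=\hat y\,(y\hat y-\bar\rho)\,\phi(-\hat yh).
\end{equation}
In the RL rule \citep{williams1992}, the output $\hat y=\pm1$ is sampled with probability $\phi(\pm h)$, and the baseline $\bar\rho\in[-1,1]$ is the mean of the reward $y\hat y$ for the current weights and task.

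Averaging over a trial and integrating by parts gives the flow equation
\begin{equation}\label{eq:flow}
\dot\bw=f(\bw,\bmu)-\lambda\bw,\qquad
f(\bw,\bmu)=\E_{\bx\sim\mathcal N(\bmu,\sigma^2\mathbb I)}[g(h)\bx]=\langle g\rangle\bmu+\sigma^2\langle g'\rangle\bw,
\end{equation}
where $\langle\cdot\rangle$ averages over $h\sim\mathcal N(\bmu\cdot\bw,\sigma^2|\bw|^2)$. For SL, $g(h)=\phi(-h)$. For RL, $g(h)=2\phi(h)\phi(-h)$. The exact gradient of the mean reward corresponds to $g=2\phi'$, which is the same function when $\phi$ is logistic. To cover all these variants, we call \eqref{eq:flow} an \emph{RL flow} whenever $g$ is positive, even and $C^1$, with $g$ and $g'$ decaying at least exponentially.

Let $\bw_0\ne0$ be the weights after training on a task $\bmu_0$. Later tasks $\bmu_1,\bmu_2,\dots$ are independent and uniform on the unit sphere. Each is trained either by the flow for a time $T>0$, or by the online rule \eqref{eq:rule} with $\lambda=0$ for $n\ge1$ trials. Write the weights after task $k$, which are almost surely nonzero, as $\bw_k=r_k\be_k$ with $|\be_k|=1$. We define the \emph{forgetting curve} by
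\begin{equation}
F_k=\E[\be_k\cdot\be_0].
\end{equation}

Let $\delta_k$ be the angle between $\be_{k-1}$ and $\be_k$. By rotation invariance, the law of $(r_k,\delta_k)$ given the past depends only on $r_{k-1}$. Given also $(r_k,\delta_k)$, the component of $\be_k$ orthogonal to $\be_{k-1}$ has mean zero. Iterating, we obtain
\begin{equation}\label{eq:product}
\E\,\be_k=F_k\be_0,\qquad F_k=\E\prod_{j=1}^k\cos\delta_j,\qquad
\E\,\bw_k=\E\Big[r_k\prod_{j=1}^k\cos\delta_j\Big]\be_0 .
\end{equation}
Thus the mean alignment with the old task is $F_k\,\bmu_0\cdot\be_0$, and computing it is a problem about the one-dimensional Markov chain $r_k$.

\section*{Forgetting dynamics in the nonlinear perceptron}
\subsection*{A conservation law for reinforcement learning}
Suppose that some weights $\bw_\perp$ store an old task and receive only noise during later tasks. For the Gaussian tasks above, $\bw_\perp$ is the projection onto a subspace orthogonal to all later means. Under SL, \eqref{eq:flow} gives $\dot\bw_\perp=-(\sigma^2\langle\phi'\rangle+\lambda)\bw_\perp$, so these weights always shrink. Under policy gradient they behave differently, and this does not depend on the form of the later tasks.

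\begin{theorem}\label{thm:cons}
Consider a unit that outputs $\hat y=1$ with probability $\Phi(\sqrt\kappa\,\bw\cdot\bx)$, where $\bx=(\bx_\parallel,\bx_\perp)$. Suppose that $\bx_\perp\sim\mathcal N(0,\bSigma)$ is drawn on each trial independently of $\bx_\parallel$, the environment and the past, and affects the environment only through $\hat y$. Let the expected return $J_t(\bw)$ be $C^1$ in $\bw$ and piecewise constant in $t$. The environment is otherwise arbitrary. Along $\dot\bw=\nabla J_t-\lambda\bw$,
\begin{equation}\label{eq:cons}
\bw_\perp(t)=\exp\Big(-\frac\kappa2\big(|\bw(t)|^2-|\bw(0)|^2\big)\bSigma-\lambda\int_0^t\big(\mathbb I+\kappa|\bw(s)|^2\bSigma\big)ds\Big)\bw_\perp(0).
\end{equation}
In particular, $e^{\kappa|\bw|^2\bSigma/2}\bw_\perp$ is conserved when $\lambda=0$.
\end{theorem}

\begin{proof}
Put $D=1+\kappa\bw_\perp^T\bSigma\bw_\perp$ and $\bz=\bw_\parallel/\sqrt D$. Averaged over $\bx_\perp$, the policy is $\Phi(\sqrt\kappa\,\bz\cdot\bx_\parallel)$, so $J_t(\bw)=J_t(\bz,0)$. With $A=\bz\cdot\nabla_\bz J_t(\bz,0)$, the chain rule gives
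\[
\bw_\parallel\cdot\nabla_\parallel J_t=A,\qquad \nabla_\perp J_t=-\kappa(A/D)\bSigma\bw_\perp .
\]
Hence $\bw\cdot\nabla J_t=A/D$ and $\nabla_\perp J_t=-\kappa(\bw\cdot\nabla J_t)\bSigma\bw_\perp$. Along the flow, $\bw\cdot\nabla J_t=\frac12\frac{d}{dt}|\bw|^2+\lambda|\bw|^2$. The resulting linear equation for $\bw_\perp$ has commuting coefficients and integrates to \eqref{eq:cons}.
\end{proof}

Deriving conserved quantities from symmetries of an objective is an established method \citep{kunin2021,marcotte2023}. The symmetry used here is that the environment cannot distinguish input noise from exploration noise.

Without weight decay, the number and duration of the intervening tasks do not appear in \eqref{eq:cons}. If later training reduces the norm, the stored weights grow back without any rehearsal. With weight decay and $\bSigma=\sigma^2\mathbb I$, the formerly conserved quantity decays at rate $\lambda(1+\kappa\sigma^2|\bw|^2)$. This agrees qualitatively with the noise dependence seen by \citet{schmid2024}, and the whole rate is proportional to $\lambda$.

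For Gaussian tasks and $\lambda=0$ the law has a simple interpretation. Here $g=2\phi'\propto e^{-\kappa h^2/2}$, so $\langle g'\rangle=-\kappa\langle hg\rangle=-\kappa\,\bw\cdot\dot\bw$, and \eqref{eq:flow} becomes
\begin{equation}
\frac d{dt}\Big(e^{\kappa\sigma^2|\bw|^2/2}\bw\Big)=e^{\kappa\sigma^2|\bw|^2/2}\langle g\rangle\,\bmu .
\end{equation}
The rescaled weights accumulate positive multiples of the task vectors, as in Hebbian learning with no decay term. (In the language of \citet{azulay2021}, this is a time-warped mirror flow.) We show in the appendix that, among RL flows, only a Gaussian $g$ has an exact law of this kind. The slow forgetting derived next holds for all RL flows.

\subsection*{Forgetting curves of the flow equations}
Let $a$ be one coordinate of a uniformly random unit vector in $\mathbb R^N$, and let $\psi(a)=e^{-a^2/(2\sigma^2)}/\sqrt{2\pi}$. For an RL flow, define
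\begin{gather*}
m_0=\int g(h)\,dh,\qquad m_2=\int h^2g(h)\,dh,\qquad I_\perp=\E[(1-a^2)\psi^2],\qquad I_\parallel=\E[a^2\psi^2],\\
\zeta=\frac{4\sqrt{I_\perp I_\parallel}}{I_\perp+(N-1)I_\parallel},\qquad
H(\zeta)=\frac{(1+\zeta^2)\arctan\zeta-\zeta}{\zeta^3}.
\end{gather*}

\begin{theorem}\label{thm:flow}
Fix $N\ge3$, $\sigma>0$, $T>0$ and $\bw_0\neq0$, and train each random task by the flow \eqref{eq:flow}.

(a) For SL with $\lambda\ge0$, and for any RL flow with $\lambda>0$, we have $|F_k|\le e^{-ck}$ for some $c>0$.

(b) For any RL flow with $\lambda=0$, there is $R_0=R_0(N,\sigma,T,g)$ such that, if $r_0\ge R_0$, then $F_k>0$ for all $k$ and, as $k\to\infty$,
\begin{equation}\label{eq:stretched}
\log F_k=-\Gamma_Nk^{1/3}+O(\log k),\qquad
\Gamma_N=\frac32I_\perp\left(\frac{m_0^2\,\sigma T\,H(\zeta)}{m_2\,(I_\perp+(N-1)I_\parallel)}\right)^{2/3}.
\end{equation}
\end{theorem}

The proof is in the appendix, but the exponent can be anticipated as follows. The variable $X=(\sigma|\bw|)^4$ performs a random walk with drift proportional to $X^{-1/2}$, and such walks grow like $k^{2/3}$ \citep{menshikov2010}. Each task removes a fraction of order $1/X$ of the alignment, and these losses add up to order $k^{1/3}$. The typical trajectory does not give the correct constant, because rare task sequences with larger norms dominate the mean. The factor $H(\zeta)$ accounts for them.

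As $N\to\infty$, both $I_\perp$ and $(N-1)I_\parallel$ tend to $1/(2\pi)$, and $H(\zeta)\to2/3$. Hence
\begin{equation}
\Gamma_N\to\Big(\frac{3m_0^4}{16\pi m_2^2}\Big)^{1/3}(\sigma T)^{2/3},
\end{equation}
which is about $0.28\,(\sigma T)^{2/3}$ for the logistic policy. In this limit input noise still accelerates forgetting.

The condition $r_0\ge R_0$ is met by running the flow on the first task for long enough. Indeed, $\E[y|\bx]=\tanh(\bmu\cdot\bx/\sigma^2)$, so averaging over both classes gives, for any RL flow,
\[
\bmu\cdot f(\bw,\bmu)=\E\big[g(\bw\cdot\bx)\,(\bmu\cdot\bx)\tanh(\bmu\cdot\bx/\sigma^2)\big]>0 .
\]
For $\lambda=0$, then, $\bmu\cdot\bw$ increases at a rate bounded below on compact sets. Since $f$ is bounded, this forces $|\bw|\to\infty$. In particular, the finite fixed point that \citet{schmid2024} state for both rules at $\lambda=0$, $\sigma>0$ does not exist for RL.

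\subsection*{Impact of a finite learning rate}
The flow omits the fluctuations of individual updates. These rotate the weights, but they also increase the norm. Over a long sequence of tasks, their net effect under RL is to make forgetting slower.

\begin{theorem}\label{thm:online}
Fix $N\ge3$, $\sigma>0$, $\eta>0$, $n\ge1$ and either choice of $\phi$. Train each random task by $n$ trials of \eqref{eq:rule} with $\lambda=0$.

(a) For SL, $F_k$ and $\E\,\bw_k$ tend to zero at least exponentially fast for every $\bw_0\neq0$.

(b) For RL, there are positive constants $c,C,R_0$, independent of $\bw_0$ and $k$, with the following properties. For every $\bw_0\ne0$, the mean $\E\,\bw_k$ converges and $|\E\,\bw_k-\bw_0|\le C$ for all $k$. If $r_0\ge R_0$, then for all $k\ge0$,
\begin{equation}\label{eq:power}
c\,\big(1+k/r_0^3\big)^{-1/3}\le F_k\le C\,\big(1+k/r_0^3\big)^{-1/3}.
\end{equation}
\end{theorem}

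An unending stream of unrelated tasks therefore erases the mean SL weight vector, whereas it moves the mean RL weight vector by only a bounded distance. Because \eqref{eq:power} is uniform in $r_0$, it also shows that the alignment stays above any small fixed fraction of its initial value for order $r_0^3$ tasks. The difference between \eqref{eq:stretched} and \eqref{eq:power} reflects the order of limits: the flow describes $\eta\to0$ with $n\eta=T$ at fixed $k$.

The exponent arises because only inputs within a distance of order $1/r$ of the decision boundary produce appreciable RL updates, so that $r^2$ grows at a rate of order $1/r$. Related boundary-layer mechanisms give one-third exponents for supervised learning of a single noiseless task \citep{biehl1994,kuhn2026}. For overlapping classes, SL also makes large updates on confident errors, and these keep its norm from growing.

\section*{Discussion}
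In the nonlinear perceptron, the similarity of SL and RL forgetting curves depends on weight decay. Without it, the two rules give curves of different functional form, and a single neuron trained by REINFORCE forgets as a power law with no hidden synaptic variables and no learning-rate schedule. The shape of the forgetting curve may therefore help to distinguish learning rules, as may the regrowth of unused weights predicted by \eqref{eq:cons}.

Slow forgetting has a cost. As the norm grows, each new task rotates the weights less, which is the known decline of the effective learning rate under weight growth \citep{lyle2024}. Our results compare the rules at a fixed training time per task. They do not show that RL retains more when both rules are trained to the same performance on every task.

The analysis has other limitations. The forgetting curves are averages over isotropically distributed tasks, and the synapses are unbounded. The lower bounds require a large initial norm, because at small norms one task can reverse the weight vector and the terms in \eqref{eq:product} can cancel. We have also not determined the prefactor of the power law. Describing the crossovers among the three curves for small positive $\eta$ and $\lambda$ would be a natural next step.

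{\small
\begin{thebibliography}{99}
\bibitem[Azulay et~al.(2021)]{azulay2021} S.~Azulay, E.~Moroshko, M.~S. Nacson, B.~Woodworth, N.~Srebro, A.~Globerson, and D.~Soudry. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. \emph{ICML}, 2021.
\bibitem[Benna and Fusi(2016)]{benna2016} M.~K. Benna and S.~Fusi. Computational principles of synaptic memory consolidation. \emph{Nature Neuroscience}, 19, 2016.
\bibitem[Biehl and Riegler(1994)]{biehl1994} M.~Biehl and P.~Riegler. On-line learning with a perceptron. \emph{Europhysics Letters}, 28, 1994.
\bibitem[Evron et~al.(2023)]{evron2023} I.~Evron et~al. Continual learning in linear classification on separable data. \emph{ICML}, 2023.
\bibitem[Fusi et~al.(2005)]{fusi2005} S.~Fusi, P.~J. Drew, and L.~F. Abbott. Cascade models of synaptically stored memories. \emph{Neuron}, 45, 2005.
\bibitem[Jung et~al.(2025)]{jung2025} H.~Jung, H.~Cho, and C.~Yun. Convergence and implicit bias of gradient descent on continual linear classification. \emph{ICLR}, 2025.
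\bibitem[K\"uhn et~al.(2026)]{kuhn2026} M.~K\"uhn, Y.~Thelge, and B.~Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
\bibitem[Kunin et~al.(2021)]{kunin2021} D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~L.~K. Yamins, and H.~Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. \emph{ICLR}, 2021.
\bibitem[Liang et~al.(2026)]{liang2026} H.~Liang, Y.~Jin, K.~Balasubramanian, and L.~Lai. Learning style, forgetting semantics: A case study of SFT and RFT on classification tasks. arXiv:2610.02437, 2026.
\bibitem[Lyle et~al.(2024)]{lyle2024} C.~Lyle et~al. Normalization and effective learning rates in reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem[Marcotte et~al.(2023)]{marcotte2023} S.~Marcotte, R.~Gribonval, and G.~Peyr\'e. Abide by the law and follow the flow: Conservation laws for gradient flows. \emph{NeurIPS}, 2023.
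\bibitem[Menshikov and Wade(2010)]{menshikov2010} M.~V. Menshikov and A.~R. Wade. Rate of escape and central limit theorem for the supercritical Lamperti problem. \emph{Stochastic Processes and their Applications}, 120, 2010.
\bibitem[Murray and Escola(2020)]{murray2020} J.~M. Murray and G.~S. Escola. Remembrance of things practiced with fast and slow learning in cortical and subcortical pathways. \emph{Nature Communications}, 11, 2020.
\bibitem[Nash(1958)]{nash1958} J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{American Journal of Mathematics}, 80, 1958.
\bibitem[Schmid and Murray(2024)]{schmid2024} C.~Schmid and J.~M. Murray. Dynamics of supervised and reinforcement learning in the non-linear perceptron. \emph{NeurIPS}, 2024. arXiv:2409.03749.
\bibitem[Shenfeld et~al.(2025)]{shenfeld2025} I.~Shenfeld, J.~Pari, and P.~Agrawal. RL's razor: Why online reinforcement learning forgets less. arXiv:2509.04259, 2025.
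\bibitem[Williams(1992)]{williams1992} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.
\bibitem[Wixted and Ebbesen(1991)]{wixted1991} J.~T. Wixted and E.~B. Ebbesen. On the form of forgetting. \emph{Psychological Science}, 2, 1991.
\end{thebibliography}}

\appendix
\section*{Converse to the conservation law}
Consider an RL flow with $\lambda=0$. Suppose there is a positive $C^1$ function $\Psi$ such that $\Psi(|\bw|^2)$ times the component of $\bw$ orthogonal to $\bmu$ is conserved, for every task and initial condition. Differentiate at $|\bw|=1$, $\bmu\cdot\bw=a\in(-1,1)$. By \eqref{eq:flow},
\[
\langle g'+\kappa hg\rangle=0,\qquad \kappa:=\frac{2\Psi'(1)}{\sigma^2\Psi(1)},\qquad h\sim\mathcal N(a,\sigma^2).
\]
The left side is the convolution of an integrable function with a Gaussian. It is analytic in $a$, so it vanishes for all real $a$. Taking Fourier transforms gives $g'=-\kappa hg$, so $g$ is Gaussian.

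\section*{Effect of one task under the flow}
In the remaining sections $c,C$ denote positive constants that may change from line to line, and
\[
W_k=\prod_{j=1}^k|\cos\delta_j|,\qquad\text{so that}\qquad|F_k|\le\E W_k .
\]
A subscript on $\E$ gives the initial state of the chain, and $\delta=\delta_1$.

\paragraph{Bounded norms.}
During a task, $\bw$ stays in the plane spanned by its initial value and $\bmu$. Its angle $\vartheta$ with $\bmu$ obeys $\dot\vartheta=-\langle g\rangle\sin\vartheta/|\bw|$. If the initial norm is at most $R$, the norm stays below $R+CT$, so $\langle g\rangle/|\bw|$ is bounded below. With a fixed positive probability the initial angle lies in $[\pi/4,\pi/3]$, and then $c\le\delta\le\pi/3$. Thus, for both rules,
\begin{equation}\label{eq:compact}
\sup_{0<r\le R}\E_r|\cos\delta|<1\qquad\text{for every }R.
\end{equation}
Next, $\bw\cdot\dot\bw=\langle hg\rangle-\lambda|\bw|^2$. For RL, $hg$ is bounded. For SL, $h\phi(-h)\le C-\frac12\max(-h,0)$, and since $\sigma>0$,
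\begin{equation}\label{eq:sldrift}
\langle h\phi(-h)\rangle\le C-c|\bw|\qquad\text{uniformly in }\bmu .
\end{equation}
In both cases of Theorem~\ref{thm:flow}(a) the norm therefore has a deterministic bound for all time, and \eqref{eq:compact} proves that part of the theorem.

\paragraph{Large norms.}
Now take an RL flow with $\lambda=0$. Put $b=\sigma|\bw|$, $X=b^4$, $\varepsilon=b^{-2}$ and $a=\cos\vartheta$. The density of $h$ is $b^{-1}\psi(a)\exp(-\varepsilon h^2/2+ah\sqrt\varepsilon/\sigma)$. As $g$ is even,
\begin{align*}
U(a,\varepsilon)&:=b\langle g\rangle=\psi(a)\int g(h)e^{-\varepsilon h^2/2}\cosh(ah\sqrt\varepsilon/\sigma)\,dh,\\
Y(a,\varepsilon)&:=b^2\langle hg\rangle=\psi(a)\int hg(h)e^{-\varepsilon h^2/2}\,\frac{\sinh(ah\sqrt\varepsilon/\sigma)}{\sqrt\varepsilon}\,dh .
\end{align*}
Both functions are smooth on $[-1,1]\times[0,1]$, because $g$ has finite moments of all orders. Moreover, $Y$ is odd in $a$, $U(a,0)=m_0\psi$, and $Y(a,0)=m_2a\psi/\sigma$. The flow reads
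\begin{equation}\label{eq:polar}
\dot X=4\sigma^2Y,\qquad\dot\vartheta=-\sigma\varepsilon U\sin\vartheta,\qquad
\dot a=\sigma\varepsilon U(1-a^2),\qquad\dot\varepsilon=-2\sigma^2\varepsilon^3Y .
\end{equation}
Since $b^2\langle hg\rangle$ is also bounded for $b\le1$, the change $\Delta X$ over one task satisfies $|\Delta X|\le B$ for a constant $B$.

The system for $(a,\varepsilon)$ is smooth up to $\varepsilon=0$. Its solution depends smoothly on the initial values $(a,\varepsilon)$, and for $t\le T$,
\[
a_t=a+t\sigma\varepsilon m_0\psi(a)(1-a^2)+O(\varepsilon^2),\qquad\varepsilon_t=\varepsilon+O(\varepsilon^3).
\]
Write $\omega=\sigma T$. Integrating \eqref{eq:polar} shows that $\Delta X$ is a smooth function of $(a,\varepsilon)$, and that
\begin{equation}\label{eq:step}
\begin{aligned}
\Delta X&=4\sigma^2TY(a,\varepsilon)+2m_0m_2\omega^2\varepsilon\,(1-a^2)\psi\,(a\psi)'+O(\varepsilon^2),\\
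\delta&=\varepsilon\sqrt{1-a^2}\;\Theta(a,\varepsilon),\qquad\Theta(a,0)=m_0\omega\psi(a)>0.
\end{aligned}
\end{equation}
Here $\Theta$ is smooth because $\varepsilon_t/\varepsilon$ and $\sin\vartheta_t/\sin\vartheta$ are exponentials of integrals of smooth functions.

The initial values of $a$ in successive tasks are independent, with density proportional to $(1-a^2)^{(N-3)/2}$. The term containing $Y$ has mean zero. Also $2\psi(a\psi)'=\psi^2+(a\psi^2)'$, and integration by parts gives $\E[(1-a^2)(a\psi^2)']=(N-1)I_\parallel$. Starting from $X_0=x$, we obtain
\begin{equation}\label{eq:moments}
\E_x\Delta X=\frac\beta{\sqrt x}+O(x^{-1}),\quad
\E_x(\Delta X)^2=v+O(x^{-1/2}),\quad
\E_x\cos\delta=1-\frac\gamma x+O(x^{-3/2}),
\end{equation}
where
\[
\beta=m_0m_2\omega^2\big(I_\perp+(N-1)I_\parallel\big),\qquad v=16m_2^2\omega^2I_\parallel,\qquad\gamma=\tfrac12m_0^2\omega^2I_\perp .
\]
In this notation $\zeta^2=2v\gamma/\beta^2$ and $\Gamma_N=3\gamma\,(H(\zeta)/\beta)^{2/3}$.

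Equation \eqref{eq:step} has three further consequences for $x\ge L$, where $L\ge2B+2$ is a large constant. First, $\cos\delta=1-O(1/x)\ge1/2$. Second, $\Delta X\ge c$ whenever $a\ge1/2$. Third, for fixed $a$, both $X_1$ and $\cos\delta$ are nondecreasing in $x$, since $\partial_x\Delta X=O(x^{-3/2})$ and $\partial_\varepsilon(\varepsilon\Theta)>0$.

\section*{Derivation of the stretched exponential}
We prove Theorem~\ref{thm:flow}(b) by an exponential change of measure. For a function $S$, define
\[
Z_S(x)=\E_x\big[|\cos\delta|\,e^{S(X_1)-S(x)}\big],\qquad
\Lambda(x,q)=\frac{\beta q}{\sqrt x}+\frac{vq^2}2-\frac\gamma x .
\]
Suppose that $q=S'$ is Lipschitz on $[x-B,x+B]$, with $|q(u)|\le Qu^{-1/2}$ and $|q'(u)|\le Qu^{-3/2}$ there. Then $S(X_1)-S(x)=q(x)\Delta X+O(x^{-3/2})$, and expanding the exponential with \eqref{eq:moments} gives
\begin{equation}\label{eq:mgf}
|\log Z_S(x)-\Lambda(x,q(x))|\le C_0x^{-3/2}\qquad(x\ge L).
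\end{equation}
One value of $Q$, depending only on $\beta,v,\gamma$, will serve for all the functions below. We fix $L$ and $C_0$ accordingly.

For $\ell>0$, the roots of $\Lambda(x,p)=-\gamma/\ell$ are
\[
p_\pm(x)=\frac\beta{v\sqrt x}\Big(-1\pm\sqrt{1+\zeta^2(1-x/\ell)}\Big).
\]
Substituting $x=\ell s^2$, and using $\int_0^1\sqrt{1+\zeta^2(1-s^2)}\,ds=\frac12+\frac{1+\zeta^2}{2\zeta}\arctan\zeta$, we find
\begin{equation}\label{eq:action}
\int_0^\ell p_+\,dx=d\sqrt\ell,\qquad\int_0^\ell p_-\,dx=-d'\sqrt\ell,\qquad
d=\frac{2\gamma H(\zeta)}\beta,\qquad d'=d+\frac{4\beta}v .
\end{equation}
The constant in the theorem is obtained from
\begin{equation}\label{eq:opt}
\min_{\ell>0}\big(\gamma k/\ell+d\sqrt\ell\,\big)=3(d/2)^{2/3}(\gamma k)^{1/3}=\Gamma_Nk^{1/3}.
\end{equation}

\paragraph{Paths that stay at large norms.}
For $x\ge L$, let $G_k(x)=\E_x[W_k;\ X_0,\dots,X_k\ge L]$. This is nonincreasing in $k$. It is nondecreasing in $x$, as one sees by using the same sequence of values of $a$ for two starting points. We claim that
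\begin{equation}\label{eq:lower}
G_k(L)\ge c\,(1+k)^{-C}e^{-\Gamma_Nk^{1/3}}.
\end{equation}

Let $k\ge1$, and let $\ell$ attain the minimum in \eqref{eq:opt}. Take $q=p_+$ on $(0,\ell]$ and $q=0$ on $(\ell,\infty)$. Then $q$ is continuous and nonnegative, $\Lambda(x,q(x))\ge-\gamma/\ell$ everywhere, and the total increase of $S$ is $d\sqrt\ell$. Reweight each transition by $|\cos\delta|e^{S(X_1)-S(x)}/Z_S(x)$, and denote the new expectation by $\tilde\E$. Let $\tau$ be the first time that $X<L$. By \eqref{eq:mgf},
\begin{equation}\label{eq:tilt}
G_k(x)=\tilde\E_x\Big[e^{S(x)-S(X_k)}\prod_{j<k}Z_S(X_j);\ \tau>k\Big]
\ge e^{-\Gamma_Nk^{1/3}}\,\tilde\E_x\Big[e^{-C_0\sum_{j<k}X_j^{-3/2}};\ \tau>k\Big].
\end{equation}
The reweighted drift is $\beta/\sqrt x+vq(x)+O(1/x)$. It is at least $\beta/(2\sqrt x)$ for $x\ge L$ if $L$ is large, independently of $\ell$. Since steps are bounded by $B$, Taylor expansion then gives, for such $L$,
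\[
\tilde\E_x[1/X_1]\le1/x,\qquad\tilde\E_x\log(X_1/x)\ge\tfrac14\beta x^{-3/2}.
\]

Start from $x=2L$ and stop at $\tau\wedge k$. The first inequality shows that $\tau\le k$ has probability at most $1/2$. The second shows that $\sum_{j<\tau\wedge k}X_j^{-3/2}$ has mean at most $(4/\beta)\log(1+k)$. By Markov's inequality, with probability at least $1/4$ we have both $\tau>k$ and a sum of at most $(16/\beta)\log(1+k)$. Inserting this in \eqref{eq:tilt} gives the claimed bound for $G_k(2L)$. A fixed number of tasks with $a\ge1/2$ carries the chain from $L$ to at least $2L$, so $G_k(L)\ge cG_k(2L)$. This proves \eqref{eq:lower}.

\paragraph{Upper bounds.}
We next show that, for some $\Gamma'>\Gamma_N$,
\begin{equation}\label{eq:upper}
\E_xW_k\le C(x)(1+k)^Ce^{-\Gamma_Nk^{1/3}},\qquad
\sup_{x>0}\E_x[W_k;\ X_k<L]\le Ce^{-\Gamma'k^{1/3}}.
\end{equation}
Set $M=2C_0/\beta$. Choose a large $L_1\ge\max(L+B,M^2)$, and then a large integer $\ell_0\ge4L_1$. Let $\chi$ equal $0$ below $L_1$, equal $1$ above $2L_1$, and be linear in between. For each integer $\ell>\ell_0$, define three functions on $[0,\ell+B]$, vanishing at $0$, by
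\[
S_+'=\chi\,(p_+-M/x),\qquad S_0'=-\chi M/x,\qquad S_-'=\chi\,(p_-+M/x).
\]
They satisfy the hypotheses of \eqref{eq:mgf} with $Q$ independent of $M$, $L_1$ and $\ell$. We claim that each of them obeys
\begin{equation}\label{eq:super}
Z_S(x)\le e^{-\gamma/\ell}\qquad(0<x\le\ell).
\end{equation}

For $x<L_1-B$, both $S(x)$ and $S(X_1)$ vanish, and \eqref{eq:super} follows from \eqref{eq:compact} when $\ell_0$ is large. Suppose that $L_1-B\le x\le\ell$. At $p=p_+$, $0$ and $p_-$ we have $\Lambda(x,p)\le-\gamma/\ell$. The slope $\partial_p\Lambda$ is at least $\beta/\sqrt x$ at the first two points and at most $-\beta/\sqrt x$ at the third. After the shifts by $M/x$, the value of $\Lambda$ is therefore at most
\[
-\gamma/\ell-M\beta x^{-3/2}+\tfrac12vM^2x^{-2}\le-\gamma/\ell-C_0x^{-3/2}.
\]
Where $\chi<1$ we have $x\le\ell/2$, so $\Lambda(x,0)\le-\gamma/\ell-\gamma/(2x)$, which is also at most $-\gamma/\ell-C_0x^{-3/2}$. By convexity of $\Lambda(x,\cdot)$, the bound survives multiplication of its second argument by $\chi$. Now \eqref{eq:mgf} gives \eqref{eq:super}.

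Let $E_\ell$ be the event $\ell-1<\max_{j\le k}X_j\le\ell$, and let $\tau_\ell$ be the first time that $X>\ell-1$. Use one of the three functions, $S$, for the steps before $\tau_\ell$, and another, $\hat S$, for the steps after it. Applying \eqref{eq:super} at each step, with the chain killed when it exceeds $\ell$, yields
\begin{equation}\label{eq:twophase}
\E_x\Big[W_k\,e^{S(X_{\tau_\ell})-S(x)+\hat S(X_k)-\hat S(X_{\tau_\ell})};\ E_\ell\Big]\le e^{-\gamma k/\ell}.
\end{equation}
On $(0,\ell]$ we have $|S_0|\le M\log\ell$ and $S_+(x)\le C\sqrt x$. On $(\ell-1,\ell]$, equation \eqref{eq:action} gives $S_+=d\sqrt\ell+O(\log\ell)$ and $S_-=-d'\sqrt\ell+O(\log\ell)$. Below $L$, $S_-$ vanishes. Taking $(S,\hat S)=(S_+,S_0)$ and then $(S_0,S_-)$ in \eqref{eq:twophase}, we obtain
\[
\E_x[W_k;E_\ell]\le C(x)\,\ell^Ce^{-\gamma k/\ell-d\sqrt\ell},\qquad
\E_x[W_k;E_\ell,\ X_k<L]\le C\ell^Ce^{-\gamma k/\ell-d'\sqrt\ell}.
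\]

By \eqref{eq:compact}, paths that never exceed $\ell_0$ contribute at most $e^{-ck}$. Summing the first bound over $\ell\le x+Bk+1$ and using \eqref{eq:opt} proves the first part of \eqref{eq:upper}. For the second part, fix $d''\in(d,d')$. The factor $\ell^Ce^{-(d'-d'')\sqrt\ell}$ is summable over all $\ell$, and the remaining factor is at most $e^{-\Gamma'k^{1/3}}$ with $\Gamma'=(d''/d)^{2/3}\Gamma_N$.

\paragraph{Excluding cancellation.}
Let $X_0=x\ge L+B$. All cosines are positive on paths that stay above $L$. Hence $F_k\ge G_k(x)-D_k$, where $D_k=\E_x[W_k;\ \min_{j\le k}X_j<L]$.

Decompose $D_k$ according to the last time $j\le k$ at which $X_j<L$. If $j<k$, then $L\le X_{j+1}\le x$, so the rest of the path contributes a factor of at most $G_{k-j-1}(x)$. By the Markov property and monotonicity,
\[
G_{k-j-1}(x)\le G_k(x)/G_{j+1}(L).
\]
If $j=k$, the remaining factor is $1$, which is also bounded by the right side. Reaching a value below $L$ takes at least $(x-L)/B$ steps, so
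\[
D_k\le G_k(x)\sum_{j\ge(x-L)/B}\frac{\E_x[W_j;\ X_j<L]}{G_{j+1}(L)}.
\]
By \eqref{eq:lower}, \eqref{eq:upper} and $\Gamma'>\Gamma_N$, the terms are bounded by a summable sequence that does not depend on $x$. For large $x$ the sum is at most $1/2$, and $F_k\ge G_k(L)/2$ for every $k$. Together with \eqref{eq:lower} and \eqref{eq:upper}, this proves Theorem~\ref{thm:flow}(b). \qed

\section*{Derivation of the forgetting curves at finite learning rate}
Consider one task of $n$ trials, starting from $\bw_0$ with $|\bw_0|=r$. Let $\bw^t$ be the weights after $t$ trials, and put $\bD_t=\bw^t-\bw_0$. For both rules $|\xi|\le2$, so all moments of $|\bD_t|$ are bounded uniformly in $r$. All constants in this section are independent of the initial weights.

\paragraph{Rotation during one task.}
For both rules, $\E[\xi^2|\bx,y]\ge\phi(-1)^3$ when $|h|\le1$. For RL this holds because one of the two outputs has $|y\hat y-\bar\rho|\ge1$. A trial at weights $\bw$ therefore has $\E\xi^2\ge c/(1+|\bw|)$.

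Condition on the task and on $\bw^{n-1}$. As $N\ge3$, there is a unit vector $\bnu$ orthogonal to both $\bw_0$ and $\bw^{n-1}$. In the last trial, $\bnu\cdot(\bx-y\bmu)\sim\mathcal N(0,\sigma^2)$ is independent of $(y,\xi)$. Thus $\E(\bnu\cdot\bw^n)^2\ge\eta^2\sigma^2\E\xi^2$. Removing the conditioning and using Jensen's inequality gives
\begin{equation}\label{eq:rot}
\E_r[r_1^2\sin^2\delta]\ge c/(1+r).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
1-\E_r|\cos\delta|\ge\tfrac12\E_r\sin^2\delta\ge\frac{(\E_r[r_1^2\sin^2\delta])^2}{2\,\E_r[r_1^4\sin^2\delta]} .
\end{equation}
In particular, \eqref{eq:compact} holds for both online rules.

\paragraph{Supervised learning.}
A trial at weights $\bw$ changes the norm by at most $\eta|\bx|$ in absolute value. The change is also at most $(\eta\xi h+\eta^2|\bx|^2/2)/|\bw|$, so by \eqref{eq:sldrift} its mean is at most $-c$ for large $|\bw|$. For small $\alpha>0$ there is consequently a $\theta<1$ such that one trial maps $e^{\alpha|\bw|}$ to a quantity with mean at most $\theta e^{\alpha|\bw|}+C$. Iterating over the task gives $\E_re^{\alpha r_1}\le\theta e^{\alpha r}+C$.

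Choose $R$ such that this $C$ is at most $(1-\theta)e^{\alpha R}/2$, and put $V(r)=1+\epsilon e^{\alpha r}$. Then
\[
\E_r[|\cos\delta|V(r_1)]\le\E_r|\cos\delta|+\epsilon C+\epsilon\theta e^{\alpha r}\le\theta'V(r)
\]
for some $\theta'<1$. For $r>R$ this follows from the choice of $R$, and for $r\le R$ it follows from \eqref{eq:compact} if $\epsilon$ is small. Hence $\E[W_kV(r_k)]\le(\theta')^kV(r_0)$. Since $V(r)\ge c(1+r)$, equation \eqref{eq:product} proves Theorem~\ref{thm:online}(a).

\paragraph{One-task estimates for RL.}
We show that, for $1\le p\le4$ and $t\le n$,
\begin{gather}
\E_r|\bD_t|^p+\E_r|r_1^2-r^2|^p\le C/(1+r),\label{eq:e1}\\
\big|\E_r[r_1\cos\delta]-r\big|+\E_r[r_1\max(-\cos\delta,0)]\le C/(1+r)^3,\label{eq:e2}\\
1-\E_r|\cos\delta|\ge c/(1+r)^3.\label{eq:e3}
\end{gather}

Summing over the two outputs gives $\E[\,|\xi|\mid\bx,y]=2\phi(h)\phi(-h)=g(h)$. For fixed $i,j\ge0$, conditioning on the Gaussian variable $h/|\bw|$ gives $\E[g(h)|h|^i|\bx|^j]\le C/(1+|\bw|)$. A trial changes $\bw$ by $\eta\xi\bx$ and $|\bw|^2$ by $2\eta\xi h+\eta^2\xi^2|\bx|^2$. Both changes thus have conditional $p$-th moments of at most $C/(1+|\bw|)$. Since $(1+|\bw^t|)^{-1}\le(1+|\bD_t|)/(1+r)$, summing over the $n$ trials proves \eqref{eq:e1}.

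For \eqref{eq:e2} we first bound the Jacobian of $f$. Let $P_{ij}(s)$ be the density of $h/|\bw|$ at $s$, multiplied by the conditional mean of $x_ix_j$, for $\bx\sim\mathcal N(\bmu,\sigma^2\mathbb I)$. This is a polynomial times a Gaussian, with a uniformly bounded derivative. Integration by parts gives
\[
\partial_if_j=\frac1{|\bw|}\int g'(h)P_{ij}(h/|\bw|)\,dh=-\frac1{|\bw|^2}\int g(h)P_{ij}'(h/|\bw|)\,dh .
\]
The Jacobian is also bounded for $|\bw|\le1$, so $|\nabla f|\le C/(1+|\bw|)^2$. Using this when $|\bD_t|\le(1+r)/2$, and the boundedness of $f$ otherwise, we get
\[
|f(\bw^t,\bmu)-f(\bw_0,\bmu)|\le C\big(|\bD_t|+|\bD_t|^2\big)/(1+r)^2 .
\]
For RL, $f$ is odd in $\bmu$, so $f(\bw_0,\bmu)$ has mean zero over tasks. It follows from \eqref{eq:e1} that
\[
|\E_r\bD_n|=\eta\Big|\sum_{t<n}\E_rf(\bw^t,\bmu)\Big|\le C/(1+r)^3.
\]
As $r_1\cos\delta=r+\be_0\cdot\bD_n$, this bounds the first term of \eqref{eq:e2}. The second term is at most $\E_r[|\bD_n|;\ |\bD_n|>r]$, which is at most $C/(1+r)^3$ by \eqref{eq:e1}.

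Finally, $\E_r[r_1^4\sin^2\delta]\le\E_r[|\bD_n|^2(r+|\bD_n|)^2]\le C(1+r)$. Equations \eqref{eq:rot} and \eqref{eq:cs} then give \eqref{eq:e3}.

\paragraph{The mean weights.}
By \eqref{eq:e3}, $\E W_k-\E W_{k+1}\ge c\,\E[W_k(1+r_k)^{-3}]$. Summing over $k$ gives
\[
\sum_{k\ge0}\E[W_k(1+r_k)^{-3}]\le1/c .
\]
Let $W_k^+=\prod_{j\le k}\max(\cos\delta_j,0)$, and consider the three sequences
\begin{equation}\label{eq:three}
\E\Big[r_k\prod_{j\le k}\cos\delta_j\Big],\qquad\E[r_kW_k],\qquad\E[r_kW_k^+].
\end{equation}
Each starts at $r_0$. By \eqref{eq:e2}, each changes by at most $C\,\E[W_k(1+r_k)^{-3}]$ from $k$ to $k+1$. All three therefore converge and stay within a fixed distance $C_1$ of $r_0$. By \eqref{eq:product}, this proves the assertions about $\E\,\bw_k$.

\paragraph{The power law.}
We combine the nearly conserved quantities \eqref{eq:three} with a dissipation estimate, following the interpolation method of \citet{nash1958}. Now let $V(r)=1/\max(r,R)$ for a large constant $R\ge1$. We claim that
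\begin{equation}\label{eq:diss}
\E_r[|\cos\delta|V(r_1)]\le V(r)-cV(r)^4 .
\end{equation}
For $r\le R$ this follows from \eqref{eq:e3}, since $V(r_1)\le V(r)$. For $r>R$, put $u=r_1/r$. Treating $u\ge1/2$ and $u<1/2$ separately gives
\[
rV(r_1)\le\min(1/u,r)\le2-u+4r(1-u)^2 .
\]
By \eqref{eq:e1}, $\E_r(1-u)^2\le\E_r(1-u^2)^2\le Cr^{-5}$. By \eqref{eq:e2}, $\E_r[u|\cos\delta|]\ge1-Cr^{-4}$. Together with \eqref{eq:e3}, these give
\[
r\,\E_r[|\cos\delta|V(r_1)]\le1-2c(1+r)^{-3}+Cr^{-4},
\]
which proves \eqref{eq:diss} when $R$ is large.

Assume $r_0\ge2C_1+R$, and let $z_k=\E[W_kV(r_k)]$. Since $1/V(r)\le r+R$, we have $\E[W_k/V(r_k)]\le2r_0$. H\"older's inequality gives $z_k\le(\E[W_kV(r_k)^4])^{2/5}(2r_0)^{3/5}$, so \eqref{eq:diss} implies
\[
z_{k+1}\le z_k-c\,r_0^{-3/2}z_k^{5/2}.
\]
By convexity, $z_{k+1}^{-3/2}\ge z_k^{-3/2}+c\,r_0^{-3/2}$. As $z_0=1/r_0$, we conclude that $z_k\le Cr_0(r_0^3+k)^{-2/3}$.

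The bounds on \eqref{eq:three} also give $\E[(W_k-W_k^+)/V(r_k)]\le2C_1+R$. Two applications of the Cauchy--Schwarz inequality now yield
\begin{equation}\label{eq:final}
\E W_k\le\sqrt{2r_0z_k}\le\frac{Cr_0}{(r_0^3+k)^{1/3}},\qquad
\E[W_k-W_k^+]\le C\sqrt{z_k}\le\frac{C\sqrt{r_0}}{(r_0^3+k)^{1/3}} .
\end{equation}
The first of these is the upper bound in \eqref{eq:power}.

For the lower bound, \eqref{eq:e1} gives $\E_rr_1^4\le r^4+C(1+r)$. Hence
\[
\E[W_kr_k^4]\le r_0^4+C\sum_{j<k}\E[W_j(1+r_j)]\le Cr_0(r_0^3+k).
\]
By H\"older's inequality,
\[
r_0/2\le\E[r_kW_k^+]\le(\E W_k^+)^{3/4}\,(\E[W_kr_k^4])^{1/4},
\]
so $\E W_k^+\ge c\,r_0(r_0^3+k)^{-1/3}$. Combining this with \eqref{eq:final},
\[
F_k\ge\E W_k^+-\E[W_k-W_k^+]\ge\big(c\,r_0-C\sqrt{r_0}\,\big)(r_0^3+k)^{-1/3}.
\]
For sufficiently large $r_0$ this is the lower bound in \eqref{eq:power}, which completes the proof of Theorem~\ref{thm:online}. \qed

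\end{document}
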